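# A SHORT PROOF OF THE QIAN–WU LAW OF THE ITERATED LOGARITHM IN BINOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the law of the iterated logarithm obtained by Qian and Wu (2006) for a local maximum likelihood estimator in binomial regression with fixed, possibly unbounded, regressors. Only some of their hypotheses are needed. The inverse link $h$ is a smooth, strictly increasing distribution function for which $\log h$ and $\log(1-h)$ have bounded second derivatives, the Fisher information grows linearly, and the design has bounded empirical second and fourth moments. Their negligibility condition on single observations shortens the argument but can be removed. The key step is a deterministic equicontinuity bound for the observed information, after which limit theorems are needed only at the true parameter. Their likelihood bounds and the strong consistency of BIC-type criteria follow, with their separation condition used for wrong models.

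*Key words and phrases:* Binomial regression, equicontinuity, law of the iterated logarithm, model selection, observed information.

## 1. Introduction

A penalized likelihood criterion can identify the relevant variables in a regression only if its penalty exceeds the likelihood gained by fitting irrelevant ones. In regular models this gain is almost surely $O(\log\log n)$. Laws of the iterated logarithm have therefore been central to strongly consistent model selection since Hannan and Quinn (1979); see Nishii (1988) and Gassiat and van Handel (2013).

This paper concerns regression with binomial responses and a general link. The main theorem of Qian and Wu (2006) states that, under regularity conditions on the link and the design, the log-likelihood has a local maximizer $\hat\beta_n$ with
$$\limsup_{n\to\infty}\,(n^{-1}\log\log n)^{-1/2}\|\hat\beta_n-\beta_0\|=c\quad\text{a.s.},$$
where $\beta_0$ is the true coefficient vector and $c$ is a finite positive constant. We prove this theorem from a subset of their conditions, using one deterministic inequality and three classical theorems of Kolmogorov. We then derive its consequences for model selection.

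The logistic link was treated earlier by Qian and Field (2002). With a general link the Hessian is random and the log-likelihood need not be concave. Qian and Wu deal with this through six lemmas and an analysis on shrinking balls. They bound a random remainder uniformly, using two nets on each dyadic block and the inequalities of Lévy and Bernstein. They also bound a Kullback–Leibler divergence from below, prove local concavity separately, and obtain $c>0$ by contradiction. We know of no other proof in this generality. The extension to other exponential families by Yang, Song and Zhang (2021) assumes uniformly bounded regressors, so it does not contain the theorem.

The outline of our proof is classical. Expanding the likelihood equation near the true value goes back to Cramér (1946). Fahrmeir and Kaufmann (1985) derive strong consistency in generalized linear models from a lower bound on the observed information over a fixed neighbourhood. Equicontinuity of the Hessian appears as a hypothesis in, for example, Luo and Chen (2011). Our contribution is to observe that the conditions of Qian and Wu already imply such equicontinuity, for every possible sequence of responses, by an elementary truncation. No third derivative of the link and no bound on the regressors is required, and the uniform probability estimates become unnecessary.

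Section 2 fixes the notation, Section 3 states the conditions and results, and Section 4 proves them. Section 5 compares the two proofs. The Appendix proves our two lemmas, shows how to avoid even Kolmogorov's law of the iterated logarithm, and gives two examples.

## 2. Binomial Regression Models and Model Selection

Let $p$ be fixed, and let $\mathbf x_k=(x_{k1},\dots,x_{kp})^t$ and the positive integers $m_k$ be nonrandom. The counts $m_ky_k$ are independent binomial$(m_k,\pi_{0k})$ variables with $\pi_{0k}=h(\mathbf x_k^t\beta_0)$, where $h$ is the inverse link. Up to a term free of $\beta$, the log-likelihood is
$$\ell_n(\beta)=\sum_{k=1}^n m_k\big\{y_k\log h(\mathbf x_k^t\beta)+(1-y_k)\log(1-h(\mathbf x_k^t\beta))\big\}.$$
Put
$$w=\frac{h'}{h(1-h)},\qquad f_0=-\{\log(1-h)\}'',\qquad f_1=-(\log h)'',\qquad f_2=\frac{h'^2}{h(1-h)}.$$
Differentiation gives $f_2=hf_1+(1-h)f_0$. The score at $\beta_0$, the observed information and the Fisher information are
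$$U_n=\nabla\ell_n(\beta_0)=\sum_{k=1}^n m_kw(\mathbf x_k^t\beta_0)(y_k-\pi_{0k})\mathbf x_k,\tag{1}$$
$$J_n(\beta)=-\nabla^2\ell_n(\beta)=\sum_{k=1}^n m_k\big\{y_kf_1(\mathbf x_k^t\beta)+(1-y_k)f_0(\mathbf x_k^t\beta)\big\}\mathbf x_k\mathbf x_k^t,\tag{2}$$
$$I_n(\beta)=\sum_{k=1}^n m_kf_2(\mathbf x_k^t\beta)\mathbf x_k\mathbf x_k^t.\tag{3}$$
We write $I_n=I_n(\beta_0)$, so that $I_n=EJ_n(\beta_0)=\operatorname{Cov}(U_n)$.

The candidate models are the nonempty sets $\alpha\subseteq\{1,\dots,p\}$, or those containing $1$ if an intercept is compulsory. Let $p_\alpha$ be the size of $\alpha$ and $\beta(\alpha)$ the corresponding subvector of $\beta$. The log-likelihood $\ell_{n\alpha}$ of model $\alpha$ is obtained by setting the other coefficients to zero, and its Fisher information is $I_{n\alpha}(\cdot)$. A model is *correct*, written $\alpha\in\mathcal A_c$, if $\beta_{0i}=0$ for all $i\notin\alpha$. Otherwise it is *wrong*, written $\alpha\in\mathcal A_w$. Like Qian and Wu, we assume for model selection that there is a unique smallest correct model $\alpha_0$. It is then contained in every correct model.

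Given estimates $\hat\beta_n(\alpha)$, a criterion selects the model minimizing
$$S_n(\alpha)=-\ell_{n\alpha}(\hat\beta_n(\alpha))+C_n(\alpha).$$
AIC has $C_n(\alpha)=p_\alpha$, and BIC has $C_n(\alpha)=\frac12p_\alpha\log n$. The stochastic complexity criterion (SCC) of Qian and Künsch (1998) has, for a fixed $\epsilon>0$,
$$C_n(\alpha)=\tfrac12\log\det I_{n\alpha}(\hat\beta_n(\alpha))+\sum_{i=2}^{p_\alpha}\log\big(|\hat\beta_n(\alpha)_i|+\epsilon n^{-1/4}\big).\tag{4}$$
A criterion is *strongly consistent* if, almost surely, it selects $\alpha_0$ for all large $n$.

## 3. Conditions and Main Results

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_1$, $\lambda_p$ for the extreme eigenvalues. Put $a_n=(n^{-1}\log\log n)^{1/2}$. The conditions below keep their numbers from Qian and Wu (2006). The $d_i$ are positive constants, and inequalities involving $n$ are required only for large $n$.

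(C.1) $h$ is a strictly increasing distribution function on $\mathbb R$ with uniformly continuous derivatives $h'$ and $h''$.

(C.3) For some $t_0>0$, $f_0$ is bounded on $(t_0,\infty)$ and $f_1$ is bounded on $(-\infty,-t_0)$.

(C.7) $\lambda_1(I_n)\to\infty$ and $\lambda_p(I_n)\le d_0\lambda_1(I_n)$.

(C.8) $\delta_n^2\log\log\lambda_p(I_n)\to0$, where $\delta_n^2=\max_{k\le n}m_k^2w(\mathbf x_k^t\beta_0)^2\,\mathbf x_k^tI_n^{-1}\mathbf x_k$.

(C.9) $d_1n\le\lambda_p(I_n)\le d_2n$.

(C.11) $d_3n\le\lambda_p\big(\sum_{k\le n}m_k\mathbf x_k\mathbf x_k^t\big)\le d_4n$.

(C.12) $\sum_{k\le n}m_k(x_{ki}x_{kj})^2=O(n)$ for every $i$ and $j$.

(C.14) Let $b=\frac12\min_{i\in\alpha_0}|\beta_{0i}|$ and $A_0=\{\beta:\|\beta-\beta_0\|\le b\}$. Almost surely, $\sup_{\beta\in A_0}\ell_n(\beta)-\sup_{\beta\notin A_0}\ell_n(\beta)\ge d_6n$ for all large $n$.

Qian and Wu give two alternative sets of hypotheses for their Theorem 1, and both contain the first seven conditions above. Their (C.2), (C.4), (C.5), (C.6), (C.10) and (C.13) are not used here.

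**Theorem 1.** *Assume* (C.1), (C.3), (C.7)–(C.9), (C.11) *and* (C.12). *There is an $r>0$ with the following property. For $\alpha\in\mathcal A_c$, let $\hat\beta_n(\alpha)$ maximize $\ell_{n\alpha}$ over the closed ball of radius $r$ about $\beta_0(\alpha)$. Almost surely, for all large $n$, $\hat\beta_n(\alpha)$ is a local maximizer of $\ell_{n\alpha}$ and its only stationary point in that ball. Moreover,*
$$\|\hat\beta_n(\alpha)-\beta_0(\alpha)\|=O(a_n)\quad\text{a.s.},\tag{5}$$
*and there is a nonrandom $c_\alpha\in(0,\infty)$ such that*
$$\limsup_{n\to\infty}a_n^{-1}\|\hat\beta_n(\alpha)-\beta_0(\alpha)\|=c_\alpha\quad\text{a.s.}\tag{6}$$

As in the original theorem, the estimator is a root of the likelihood equation singled out by its closeness to $\beta_0$. It is measurable because $(y_1,\dots,y_n)$ takes finitely many values. Qian and Wu write the constant in (6) as a generic $c$. Example 1 in the Appendix shows that it must be allowed to depend on $\alpha$.

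**Theorem 2.** *Under the conditions of Theorem 1, every $\alpha\in\mathcal A_c$ satisfies*
$$0\le\ell_{n\alpha}(\hat\beta_n(\alpha))-\ell_n(\beta_0)=O(\log\log n)\quad\text{a.s.}$$

**Theorem 3.** *Under the conditions of Theorem 1 and* (C.14), *every $\alpha\in\mathcal A_w$ satisfies*
$$\limsup_{n\to\infty}n^{-1}\big\{\sup\ell_{n\alpha}-\ell_n(\beta_0)\big\}\le-d_6\quad\text{a.s.}$$

The original Theorem 3 also assumes that $\hat\beta_n$ maximizes $\ell_n$ over $A_0$, which we do not need. Since our bound is on the supremum, $\hat\beta_n(\alpha)$ may be any estimator when $\alpha$ is wrong.

**Theorem 4.** *Assume the conditions of Theorem 1 and* (C.14).

(i) *A criterion is strongly consistent if, almost surely,*
$$\frac{C_n(\alpha)-C_n(\alpha_0)}{\log\log n}\to\infty\ \text{ for }\alpha\in\mathcal A_c\setminus\{\alpha_0\},\qquad\liminf_{n\to\infty}\frac{C_n(\alpha)-C_n(\alpha_0)}{n}\ge0\ \text{ for }\alpha\in\mathcal A_w.$$
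*This covers BIC, and every penalty $\phi(p_\alpha)\kappa_n$ with $\phi$ strictly increasing, $\kappa_n/\log\log n\to\infty$ and $\kappa_n/n\to0$.*

(ii) *SCC is strongly consistent if $\liminf n^{-1}\log\det I_{n\alpha}(\hat\beta_n(\alpha))\ge0$ a.s. for every $\alpha\in\mathcal A_w$.*

(iii) *AIC is not strongly consistent if $\alpha_0$ is not the full model.*

**Proof of (i).** For correct $\alpha$, Theorem 2 gives $S_n(\alpha)-S_n(\alpha_0)=C_n(\alpha)-C_n(\alpha_0)+O(\log\log n)$ a.s. For wrong $\alpha$, Theorems 2 and 3 give $\liminf n^{-1}\{S_n(\alpha)-S_n(\alpha_0)\}\ge d_6$ a.s. Hence each of the finitely many differences with $\alpha\ne\alpha_0$ is eventually positive. ∎

Parts (ii) and (iii) are proved in Section 4. Their provisos do not appear in the original statement of Theorem 4, but neither can simply be deleted. For SCC, the original proof takes the determinant to be of order $n^{p_\alpha}$, which implies our proviso, and Example 2 shows that the conclusion can fail without one. If $\alpha_0$ is the full model, AIC is strongly consistent by (i).

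## 4. Proof of the Results

We use three theorems of Kolmogorov; see Chow and Teicher (1997). Let $Z_k$ be independent variables with mean zero, and put $s_n^2=\sum_{k\le n}EZ_k^2$.

* **Strong law.** If $\sum k^{-2}EZ_k^2<\infty$, then $\sum_{k\le n}Z_k=o(n)$ a.s. The hypothesis holds when $s_n^2=O(n)$, because the terms with $2^i\le k<2^{i+1}$ then add up to $O(2^{-i})$.
* **Law of the iterated logarithm.** Suppose $s_n\to\infty$ and $Z_n^2$ is bounded by a nonrandom sequence that is $o(s_n^2/\log\log s_n^2)$. Then $\limsup|\sum_{k\le n}Z_k|/(2s_n^2\log\log s_n^2)^{1/2}=1$ a.s.
* **Zero-one law.** A tail-measurable function of an independent sequence is a.s. constant.

With $d=d_1/d_0$, Conditions (C.7) and (C.9) give, for large $n$,
$$dn\le\lambda_1(I_n)\le\lambda_p(I_n)\le d_2n.\tag{7}$$
Taking the trace in (C.11) and summing (C.12) over $i$ and $j$, we obtain a constant $D$ with
$$\sum_{k=1}^nm_k\|\mathbf x_k\|^2(1+\|\mathbf x_k\|^2)\le Dn\quad\text{for all }n.\tag{8}$$

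We need two lemmas. The first involves no probability, and the second involves only the point $\beta_0$.

**Lemma 1.** *Assume* (C.1), (C.3), (C.11) *and* (C.12). *Then $|f_0|,|f_1|,|f_2|$ are bounded by a constant $K$. For every $\varepsilon>0$ there is an $r>0$ such that*
$$\|J_n(\beta)-J_n(\beta_0)\|\le\varepsilon n\quad\text{and}\quad\|I_n(\beta)-I_n\|\le\varepsilon n$$
*for all $n$, all $y_1,\dots,y_n\in[0,1]$ and all $\beta$ with $\|\beta-\beta_0\|\le r$.*

**Lemma 2.** *Under the conditions of Theorem 1, almost surely:*

(a) $\|J_n(\beta_0)-I_n\|=o(n)$;

(b) $0<\limsup_{n\to\infty}|U_{nj}|/(na_n)<\infty$ *for each coordinate $U_{nj}$ of $U_n$.*

Both are proved in the Appendix.

**Proof of Theorem 1.** For a correct model, the score is a subvector of $U_n$, and the information matrices are principal submatrices of (2) and (3). Thus (7) and both lemmas carry over with the same constants, and we may treat the full model only.

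Take $r$ from Lemma 1 with $\varepsilon=d/4$, and let $B=\{\beta:\|\beta-\beta_0\|\le r\}$. Fix an outcome for which the conclusions of Lemma 2 hold. By (7) and Lemmas 1 and 2(a), for large $n$,
$$\lambda_1(J_n(\beta))\ge dn/2\quad\text{for all }\beta\in B.\tag{9}$$
Let $\hat\beta_n$ maximize $\ell_n$ over $B$, and put $u_n=\hat\beta_n-\beta_0$. Taylor's formula and (9) give
$$0\le\ell_n(\hat\beta_n)-\ell_n(\beta_0)\le\|U_n\|\,\|u_n\|-\tfrac14dn\|u_n\|^2.\tag{10}$$
Hence $\|u_n\|\le4\|U_n\|/(dn)=O(a_n)$ by Lemma 2(b), which is (5). In particular, $\hat\beta_n$ is eventually interior to $B$ and so is a local maximizer. By (9), $\ell_n$ has no other stationary point in $B$.

Since $\nabla\ell_n(\hat\beta_n)=0$, we have $U_n=\bar J_nu_n$, where $\bar J_n=\int_0^1J_n(\beta_0+su_n)\,ds$. As $u_n\to0$, Lemmas 1 and 2(a) give $\|\bar J_n-I_n\|=o(n)$. Therefore
$$u_n-I_n^{-1}U_n=I_n^{-1}(I_n-\bar J_n)u_n=o(1)\,\|U_n\|/n=o(a_n).\tag{11}$$
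So the upper limit in (6) equals $\Lambda=\limsup a_n^{-1}\|I_n^{-1}U_n\|$ almost surely. By (7),
$$\|U_n\|/(d_2n)\le\|I_n^{-1}U_n\|\le\|U_n\|/(dn),$$
and Lemma 2(b) gives $0<\Lambda<\infty$ a.s. Deleting finitely many terms from (1) changes $I_n^{-1}U_n$ by $O(1/n)=o(a_n)$. Thus $\Lambda$ is tail-measurable, and it is constant by the zero-one law. ∎

**Proof of Theorem 2.** Again it suffices to treat the full model. The right side of (10) is at most $\|U_n\|^2/(dn)$, which is $O(\log\log n)$ a.s. by Lemma 2(b). ∎

**Proof of Theorem 3.** A wrong model sets to zero a coordinate with $|\beta_{0i}|>b$, so all its parameter vectors lie outside $A_0$. By (C.14), it is enough to show that $\sup_{A_0}\ell_n-\ell_n(\beta_0)=o(n)$ a.s. We use a compactness argument in the manner of Wald (1949).

For fixed $\beta$, the likelihood ratio $\exp\{\ell_n(\beta)-\ell_n(\beta_0)\}$ has mean one. Markov's inequality and the Borel–Cantelli lemma give $\ell_n(\beta)-\ell_n(\beta_0)\le2\log n$ for all large $n$, a.s. Also $\|J_n(\beta)\|\le KDn$ for every $\beta$, by (2) and (8). Hence, a.s. for large $n$,
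$$\sup_{A_0}\|\nabla\ell_n\|\le\|U_n\|+KDbn\le(1+KDb)n.$$
Applying the first bound at the points of a finite $\varepsilon$-net of $A_0$, we get
$$\limsup_{n\to\infty}n^{-1}\Big\{\sup_{A_0}\ell_n-\ell_n(\beta_0)\Big\}\le(1+KDb)\varepsilon\quad\text{a.s.}$$
Now let $\varepsilon\to0$ along a sequence. ∎

**Proof of Theorem 4(ii).** Let $\alpha$ be correct. By (5), (7) and Lemma 1, the first term of (4) is $\frac12p_\alpha\log n+O(1)$ a.s. A term of the sum in (4) is $O(1)$ if its true coefficient is nonzero. Otherwise it is $-\frac14\log n+O(1)$, since $a_n=o(n^{-1/4})$. Terms of the second kind come only from $\alpha\setminus\alpha_0$, so
$$C_n(\alpha_0)=O(\log n),\qquad C_n(\alpha)-C_n(\alpha_0)\ge\tfrac14(p_\alpha-p_{\alpha_0})\log n+O(1).$$
For wrong $\alpha$, each term of the sum is at least $\log(\epsilon n^{-1/4})$, so the proviso gives $\liminf C_n(\alpha)/n\ge0$. Part (i) now applies. ∎

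**Proof of Theorem 4(iii).** Choose $j\notin\alpha_0$, and let $e_j$ be the $j$th unit vector. Padded with zeros, $\hat\beta_n(\alpha_0)$ is a point of $B$ with $j$th coordinate zero. Expanding $\ell_n$ about $\hat\beta_n$ and using (9), we find that a.s. for large $n$,
$$\ell_n(\hat\beta_n)-\ell_{n\alpha_0}(\hat\beta_n(\alpha_0))\ge\tfrac14dn\hat\beta_{nj}^2.\tag{12}$$
Since $E\|U_n\|^2=O(n)$, (11) gives $\hat\beta_{nj}=e_j^tI_n^{-1}U_n+o_P(n^{-1/2})$. The leading term has variance $\sigma_n^2=e_j^tI_n^{-1}e_j\ge1/(d_2n)$. By the Cauchy–Schwarz inequality, its independent centred summands are bounded by $\delta_n\sigma_n$, and $\delta_n\to0$. Lindeberg's central limit theorem shows that $\hat\beta_{nj}/\sigma_n$ converges in law to $N(0,1)$.

The probability that the left side of (12) exceeds $p$ therefore has a positive lower limit. On that event AIC prefers the full model to $\alpha_0$. Strong consistency would force this probability to tend to zero. ∎

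## 5. Discussion

The original proof controls a random remainder simultaneously at all points of a shrinking ball, which is why it needs nets and exponential inequalities. Here the uniformity in $\beta$ is deterministic, because the responses enter (2) only as weights in $[0,1]$. The single bound (9) then replaces the remainder estimate, the Kullback–Leibler lower bound and the concavity lemma, together with the six conditions that supported them. The representation (11) replaces the argument by contradiction. It also makes explicit why the upper limit in (6) is nonrandom.

Condition (C.3) serves only to bound $f_0$ and $f_1$ in the tails. If the regressors are bounded, the proofs of Theorems 1 and 2 evaluate these functions only on a compact interval, and (C.3) can be omitted. For unbounded regressors our theorem, like the original, does not cover the log-log and complementary log-log links.

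## Appendix

**Proof of Lemma 1.** Suppose $g$ is bounded and $g'$ is uniformly continuous. Choose $\tau>0$ so that $g'$ varies by at most $1$ on intervals of length $\tau$. The mean value theorem then gives $|g'|\le1+2\sup|g|/\tau$. Taking $g=h$ and then $g=h'$ shows that $h'$ and $h''$ are bounded.

It follows that $f_1=(h'/h)^2-h''/h$ is bounded on $[-t_0,\infty)$, where $h\ge h(-t_0)>0$. It is bounded elsewhere by (C.3). The same reasoning applies to $f_0$, and $f_2$ is a convex combination of $f_0$ and $f_1$. All three functions are continuous.

Let $\eta=\varepsilon/D$ and $L^2=2K/\eta$. We claim that, for some $r\in(0,1]$,
$$|f_i(\mathbf x^t\beta)-f_i(\mathbf x^t\beta_0)|\le\eta(1+\|\mathbf x\|^2)\qquad(\mathbf x\in\mathbb R^p,\ \|\beta-\beta_0\|\le r,\ i=0,1,2).\tag{13}$$
If $\|\mathbf x\|>L$, the left side is at most $2K\le\eta\|\mathbf x\|^2$. If $\|\mathbf x\|\le L$, the two arguments differ by at most $Lr$ and lie in the interval $|t|\le L(\|\beta_0\|+1)$. Each $f_i$ is uniformly continuous there, so the left side is at most $\eta$ for small $r$. This proves (13). Inserting it in (2) and (3) and using (8) bounds both differences by $\eta Dn=\varepsilon n$. ∎

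**Proof of Lemma 2.** (a) The $(i,j)$ entry of $J_n(\beta_0)-I_n$ is the sum of the independent centred variables
$$m_k(y_k-\pi_{0k})\,(f_1-f_0)(\mathbf x_k^t\beta_0)\,x_{ki}x_{kj},\qquad k\le n.$$
Their variances are at most $K^2m_k\|\mathbf x_k\|^4$, and these add up to $O(n)$ by (8). The strong law applies.

(b) The variance of $U_{nj}$ is a diagonal entry of $I_n$, so it lies in $[dn,d_2n]$. By (C.8) and (C.9), the square of the $n$th summand of $U_{nj}$ is at most
$$m_n^2w(\mathbf x_n^t\beta_0)^2\|\mathbf x_n\|^2\le\lambda_p(I_n)\delta_n^2=o(n/\log\log n).$$
The law of the iterated logarithm places the upper limit in $[\sqrt{2d},\sqrt{2d_2}]$. ∎

The proofs of the theorems are now complete. The rest of the Appendix is supplementary.

**A direct proof of Lemma 2(b), without (C.8).** Since Lemma 2(b) requires no sharp constant, it can be proved without Kolmogorov's law of the iterated logarithm. We use two standard devices, the exponential bound of Hoeffding (1963) and the Paley–Zygmund inequality. It follows that Theorems 1–3 and Theorem 4(i), (ii) hold without (C.8).

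Fix $j$, and put $T_n=U_{nj}$ and $g_k=w(\mathbf x_k^t\beta_0)x_{kj}$. Since $w'=f_0-f_1$, we have $|w(t)|\le|w(0)|+2K|t|$. By (8), $\sum_{k\le n}m_kg_k^2\le Qn$ for some constant $Q$. Split $T_n$ into independent centred terms $\xi$, one for each Bernoulli trial. A term from observation $k$ satisfies $|\xi|\le|g_k|$, so $Ee^{\theta\xi}\le\cosh(\theta g_k)\le e^{\theta^2g_k^2/2}$. Thus
$$E\exp\{\theta(T_n-T_{n'})\}\le\exp(Q\theta^2n/2)\qquad(0\le n'<n,\ \theta\in\mathbb R).\tag{14}$$

Take an integer $q\ge4d_2/d$. For $i\ge2$, put $n_i=q^i$ and $\theta_i=\{\log i/(2Qn_i)\}^{1/2}$, so that $\theta_i^{-1}\log i\sim(2Q)^{1/2}n_ia_{n_i}$. Doob's maximal inequality for the submartingales $e^{\pm\theta_iT_n}$, together with (14), gives
$$P\Big(\max_{n\le n_i}|T_n|\ge2\theta_i^{-1}\log i\Big)\le2i^{-7/4}.$$
By the Borel–Cantelli lemma, $T_n=O(na_n)$ a.s.

For the lower bound, let $i$ be large and put $W_i=\exp\{\theta_i(T_{n_i}-T_{n_{i-1}})\}$. These variables are independent, and $EW_i^2\le i$ by (14). Observation $k$ contributes at most $Km_k\|\mathbf x_k\|^2$ to the variance of $T_n$. Let $R^2=4KD/d$. By (7) and (8), the observations with $n_{i-1}<k\le n_i$ and $\|\mathbf x_k\|\le R$ contribute at least
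$$dn_i-d_2n_{i-1}-KDn_i/R^2\ge dn_i/2.$$
Their terms $\xi$ are uniformly bounded, so $|\theta_i\xi|\le1$ for large $i$, and then
$$Ee^{\theta_i\xi}\ge1+\theta_i^2E\xi^2/3\ge\exp(\theta_i^2E\xi^2/4).$$
Every other term has $Ee^{\theta_i\xi}\ge1$ by Jensen's inequality. Hence $EW_i\ge i^\gamma$, where $\gamma=d/(16Q)$.

The Paley–Zygmund inequality states that $P(W\ge\frac12EW)\ge(EW)^2/(4EW^2)$ for positive square-integrable $W$. It gives $P(W_i\ge i^\gamma/2)\ge1/(4i)$. By the second Borel–Cantelli lemma, almost surely,
$$T_{n_i}-T_{n_{i-1}}\ge\theta_i^{-1}(\gamma\log i-\log2)\quad\text{infinitely often}.$$
This rules out $T_n=o(na_n)$. ∎

**Example 1. The constant in (6) depends on the model.** Take the logistic link, $m_k=1$, $\mathbf x_k=(1,(-1)^k/2)^t$ and $\beta_0=(1,0)^t$. The hypotheses of Qian and Wu's Theorem 1 hold, $w\equiv1$, and $I_n/n\to v\operatorname{diag}(1,1/4)$ with $v=h(1)(1-h(1))$. By (11) and Kolmogorov's law of the iterated logarithm, $c_{\{1\}}=(2/v)^{1/2}$. In the full model, the second coordinate alone gives $c_{\{1,2\}}\ge2(2/v)^{1/2}$.

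**Example 2. SCC needs a proviso.** Let $G$ be the logistic distribution function. Let $\psi$ be smooth, odd and strictly increasing, with $\psi'(0)=0$ and $\psi(t)=t$ for $|t|\ge1/2$. Take $h(t)=G(\psi(t-1))$, $m_k=1$, $\mathbf x_k=(1,(-1)^k)^t$ and $\beta_0=(1,1)^t$.

The hypotheses of Qian and Wu's Theorem 1 hold, because $h$ is a shifted logistic function outside $[1/2,3/2]$ and the true linear predictors are $0$ and $2$. Outside $A_0$, at least one of $h(\beta_1\pm\beta_2)$ is bounded away from its true value. Hence (C.14) follows from the strong law for the two sample proportions.

In the wrong model $\{1\}$, the maximum likelihood estimate solves $h(\hat\beta)=\bar y_n$, where $\bar y_n$ is the sample mean. The sequence $\sum_{k\le2n}y_k-n$ is a centred random walk with steps in $\{-1,0,1\}$, so a.s. $\bar y_n=1/2$ infinitely often. At those times $\hat\beta=1$ and $h'(\hat\beta)=0$. The penalty (4) is then $-\infty$, and SCC selects the wrong model.
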